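\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hm}{\hat\mu}
\newcommand{\hn}{\hat\nu}
\newcommand{\1}{\mathbf{1}}
\newcommand{\lap}{\lessapprox}
\newcommand{\dv}{\operatorname{div}}

\title{Three regimes for the $\cW_2$-convergence rate of the empirical measure of an ergodic diffusion with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

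\begin{abstract}
We study the empirical measure of an SDE in $\R^d$ with Lipschitz, strongly confluent coefficients, whose stationary distribution has a moment of order $2+a$. For uniformly elliptic, possibly unbounded noise and $d\ge5$, the optimal decay exponent of the squared Wasserstein distance is $\min\{\frac a{a+2},\frac{a+4}{a+2d},\frac2{d-2}\}$, both in the mean and almost surely. The middle regime appears neither for independent samples nor on compact spaces. For $d\le4$, the optimal exponent in the mean equals $\frac a{a+2}$ if and only if $a(d-1)\le8$; beyond this threshold we determine it to within $1/40$. We also obtain mean and almost sure rates without ellipticity.
\end{abstract}

\section{Introduction}

This note concerns the speed at which the empirical measure of an ergodic diffusion approaches equilibrium in the quadratic Wasserstein distance $\cW_2$. Sharp rates are known for reversible elliptic diffusions on compact manifolds \cite{WZ}; see \cite{W1,W2} for bounds in noncompact and degenerate models. Chassagneux and Pag\`es \cite{CP} treated confluent equations on $\R^d$, which may be non-reversible, degenerate and heavy-tailed. Their mean rates were improved by Schilling, Wang, Wu and Zhu \cite{SWWZ} and by Pag\`es and Panloup \cite{PP}. Both papers build on the method of Fournier and Guillin \cite{FG}, and reach the rate of \cite{FG} for independent samples when a spectral gap is assumed. Here we go beyond that rate under the assumptions of \cite{CP} alone, and we prove lower bounds.

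Let $W$ be a Brownian motion of any finite dimension, and consider in $\R^d$
\begin{equation}\label{sde}
dX_t=B(X_t)\,dt+\Sigma(X_t)\,dW_t .
\end{equation}
The assumptions are that, for some $L,\alpha>0$ and all $x,y$,
\begin{align*}
(HL):&\quad |B(x)-B(y)|+\|\Sigma(x)-\Sigma(y)\|_F\le L|x-y|,\\
(HC):&\quad 2(B(x)-B(y)\,|\,x-y)+\|\Sigma(x)-\Sigma(y)\|_F^2\le-\alpha|x-y|^2 .
\end{align*}
By \cite[Lemma 1.1]{CP}, the stationary distribution $\hm$ exists, is unique, and satisfies for some $a>0$
\[
(HM_a):\quad\int|y|^{2+a}\,\hm(dy)<\infty .
\]
We call $\Sigma$ \emph{uniformly elliptic} if $\Sigma\Sigma^\top\ge\varsigma_0I_d$ for some $\varsigma_0>0$. Let $X$ be the stationary solution and $\hn_t=\frac1t\int_0^t\delta_{X_s}ds$. With $D=\max\{d+3,\,2d-2\}$ and the convention $2/0=\infty$, set
\[
\gamma_0=\min\Big\{\frac a{a+2},\ \frac4D\Big\},\qquad
\gamma_1=\min\Big\{\frac a{a+2},\ \frac{a+4}{a+2+D},\ \frac2{(d-2)_+}\Big\}.
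\]

\begin{Theorem}\label{th up}
Assume $(HL)$, $(HC)$ and $(HM_a)$.

\emph{i)} For every $\eta>0$,
\[
\E\,\cW_2^2(\hn_t,\hm)=O(t^{-\gamma_0+\eta})\qquad\text{and}\qquad \cW_2^2(\hn_t,\hm)=o(t^{-\gamma_0+\eta})\quad\P\text{-a.s.}
\]

\emph{ii)} If $\Sigma$ is uniformly elliptic, both statements hold with $\gamma_1$ in place of $\gamma_0$.
\end{Theorem}

The second theorem bounds the exponents that can hold under these assumptions.

\begin{Theorem}\label{th low}
Let $d\ge1$ and $a>0$. All the equations below satisfy $(HL)$, $(HC)$ and $(HM_a)$.

\emph{i)} If $\gamma>\min\{\frac a{a+2},\frac{a+4}{a+2d},\frac2{(d-2)_+}\}$, there are a uniformly elliptic equation and times $t_n\to\infty$ such that $t_n^\gamma\,\cW_2^2(\hn_{t_n},\hm)\to\infty$ in probability. If ellipticity is not required, the same holds for every $\gamma>\min\{\frac a{a+2},\frac2{d-1}\}$.

\emph{ii)} If $d\ge2$ and $\gamma>\gamma^*:=\frac{a(a+8)}{a^2+(d+9)a+8}$, there is a reversible, uniformly elliptic equation such that $\limsup_{t\to\infty}t^\gamma\,\E\,\cW_2^2(\hn_t,\hm)=\infty$.
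\end{Theorem}

\begin{Remark}[Optimality]
Both $\gamma_0$ and $\gamma_1$ are optimal, in the mean and almost surely, whenever $d\ge5$ or $a(d-1)\le8$. For $d\ge5$,
\[
\gamma_1=\begin{cases}\frac a{a+2}&\text{if }a\le\frac4{d-3},\\[2pt]
\frac{a+4}{a+2d}&\text{if }\frac4{d-3}\le a\le\frac8{d-4},\\[2pt]
\frac2{d-2}&\text{if }a\ge\frac8{d-4}.\end{cases}
\]
The middle regime comes from distant regions which the path crosses quickly while receiving little noise.

For $d\in\{2,3,4\}$ and $a(d-1)>8$ we do not determine the exact exponents. In the elliptic case the optimal exponent in the mean lies in $[\gamma_1,\gamma^*]$, where $\gamma^*<\frac a{a+2}$ and
\[
\gamma^*-\gamma_1=\frac{4\,(a(d-1)-8)}{(a+d+5)(a^2+(d+9)a+8)}<\frac1{40}.
\]
So the threshold $a(d-1)=8$ is exact, and this optimal exponent is $1-\frac{d+1}a+O(a^{-2})$ as $a\to\infty$. We make no attempt to replace $t^\eta$ by a sharp correction.
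\end{Remark}

\begin{Remark}[Earlier exponents]
For $\E\,\cW_2^2$, \cite[Theorem 1.1]{CP} gives $\frac a{2(d+2)+a(d+3)}$, and $\frac a{(d+2)(a+2)}$ in the elliptic case. Its almost sure exponent is smaller than the latter and requires ellipticity. Up to logarithms, \cite[Theorem 1.1]{SWWZ} gives $\min\{\frac{2a}{5a+8},\frac2{2d+1}\}$. Under an additional $L^2(\hm)$ spectral gap, \cite[Theorem 1.3]{SWWZ} and \cite[Proposition 2.4]{PP} give
\[
\gamma_{FG}=\min\Big\{\frac a{a+2},\frac12,\frac2d\Big\},
\]
and \cite[Theorem 1.4]{SWWZ} gives an almost sure exponent of at most $\frac1{d+2}$.

One has $\gamma_1\ge\gamma_0>\gamma_{FG}$, except when $\gamma_{FG}=\frac a{a+2}$, a value that cannot be exceeded. For example, if $d=6$ and $a=2$, the elliptic exponent of \cite{CP} is $\frac1{16}$ and $\gamma_{FG}=\frac13$, whereas $\gamma_0=\frac25$ and $\gamma_1=\frac37$.

If $\Sigma$ is bounded, every $a$ is admissible. The exponents $\frac1{d+3}$ and $\frac1{d+2}$ of \cite[Theorem 1.2]{CP} then become $\frac4D$ and $\min\{1,\frac2{(d-2)_+}\}$. The last one is the exponent found on compact manifolds in \cite{WZ}.
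\end{Remark}

Theorem \ref{th up} follows from Propositions \ref{pr L2} and \ref{pr as}. At small scales we use the dyadic coupling of \cite{DSS,FG,WB}. At large scales we use the comparison of $\cW_2$ with a negative Sobolev norm \cite{AST,Le,Pe}; its combination with a Poincar\'e inequality is in the spirit of \cite{Jo,Liu}. Three estimates make this work for \eqref{sde}: a Poincar\'e inequality whose weight is built from the past of the process, a bound on the time spent in a ball that needs no ellipticity, and a family of smoothing kernels whose constants do not deteriorate where $B$ and $\Sigma$ are large.

Section \ref{se prel} presents these estimates. Sections \ref{se L2} and \ref{se as} treat the mean and almost sure rates, and Section \ref{se low} proves Theorem \ref{th low}. Two technical proofs are deferred to the appendix.

\paragraph{Notations.}
$\bullet$ We set $q=2+a$. The semigroup and generator of \eqref{sde} are $P_t$ and $\cL$, and $X^x$ is the solution started at $x$.

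$\bullet$ $\cB(z,h)$ is a closed Euclidean ball, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

$\bullet$ The positive constants $c,C$ may change from line to line. Given a horizon $T\ge2$, we write $u\lap v$ if $u\le C_\eta T^\eta v$ for every $\eta>0$.

\section{About the stationary distribution and preliminary rate results}\label{se prel}

By $(HC)$, the map $-B$ is strongly monotone, so it has a zero. After a translation we assume $B(0)=0$, so that $|B(z)|\ge\frac\alpha2|z|$. We extend the stationary solution to $t\in\R$, and recall that $\|X_t^x-X_t^y\|_2\le e^{-\alpha t/2}|x-y|$.

In this section $\Sigma$ is uniformly elliptic. The constants depend on $d,L,\alpha$ and an upper bound for $\|\Sigma(0)\|_F$. \emph{They depend on $\varsigma_0$ only in statements marked} (E).

The Bismut--Elworthy--Li formula gives $[P_tg]_{\rm Lip}\le C\varsigma_0^{-1/2}e^{-\alpha t/4}\|g\|_{\sup}$ for $t\ge1$; see \cite[proof of Lemma 2.2]{CP}. This is a total variation bound, so for every Borel function $g$ with $|g|\le1$,
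\begin{equation}\label{mix}
|P_tg(x)-\hm(g)|\le C\varsigma_0^{-1/2}(1+|x|)\,e^{-\alpha t/4},\qquad t\ge1 .
\end{equation}

For bounded $\Sigma$, it is classical that contraction implies a Poincar\'e inequality (see \cite{CG,Mo}). The next lemma adapts that argument to linear growth. Put
\[
S_r=\sup_{u\le r}e^{\alpha u/4}(1+|X_u|)\quad(r\le0),\qquad w(x)^2=\E[S_0^2\,|\,X_0=x],
\]
with a version such that $1+|x|\le w(x)<\infty$ everywhere. Splitting $(-\infty,0]$ into unit intervals and using stationarity gives
\begin{equation}\label{wq}
\|w\|_{L^q(\hm)}\le\|S_0\|_q\le C_q\,\|1+|X_0|\|_q .
\end{equation}

\begin{Lemma}\label{le poinc}
For $f\in C_b^2$, one has $\displaystyle\int\frac{(f-\hm(f))^2}{w^2}\,d\hm\le C\int|\nabla f|^2d\hm$.
\end{Lemma}

\begin{proof}
Taylor's formula and the Cauchy--Schwarz inequality give
\[
|P_tf(y)-P_tf(x)|\le e^{-\alpha t/2}\big(P_t|\nabla f|^2(x)\big)^{1/2}|y-x|+C_f|y-x|^2 .
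\]
By interior parabolic regularity, $P_tf(x)$ is $C^{1,2}$ for $t>0$. Hence $|\nabla P_tf|^2\le e^{-\alpha t}P_t|\nabla f|^2$, and the bounded martingale $M_r=P_{|r|}f(X_r)-\hm(f)$, $r\le0$, satisfies
\[
d\langle M\rangle_r\le C(1+|X_r|)^2e^{-\alpha|r|}P_{|r|}|\nabla f|^2(X_r)\,dr .
\]
The process $S$ is adapted, continuous and nondecreasing. It\^o's formula for $M^2/S^2$ therefore yields
\[
\E\frac{M_0^2}{S_0^2}\le\E\frac{M_{-n}^2}{S_{-n}^2}+\E\int_{-n}^0\frac{d\langle M\rangle_r}{S_r^2}
\le C_fe^{-\alpha n/2}+C\hm(|\nabla f|^2)\int_{-n}^0e^{-\alpha|r|/2}dr .
\]
Let $n\to\infty$, and note that $\E[S_0^{-2}|X_0]\ge w(X_0)^{-2}$ by Jensen's inequality.
\end{proof}

We now build the smoothing kernels. We split an additive part off the noise, as Priola and Wang do in \cite{PW}, and resample only that part.

\begin{Lemma}[E]\label{le kernel}
For $k\in(0,1]$ there is a Markov kernel $K_k(x,dz)=\kappa_k(x,z)dz$ preserving $\hm$ with the following properties. If $(Y,Y')$ has law $\hm(dx)K_k(x,dz)$, then for all integers $n\ge1$, all $p\in[1,2)$ and all $f\in C_b^2$,
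\[
\|Y-Y'\|_n\le C_nk,\qquad\|\kappa_k(Y,Y')\|_n\le C_nk^{-d},\qquad\|f(Y)-f(Y')\|_p\le C_p\,k\,\|\nabla f\|_{L^2(\hm)} .
\]
Moreover, for all $x,z\in\R^d$, $h>0$ and $s\in(0,1]$,
\begin{equation}\label{ball}
P_s(x,\cB(z,h))\le C_n(h/\sqrt s)^{dn/(n+1)} .
\end{equation}
\end{Lemma}

\begin{proof}
\textsc{Step 1} (\emph{Splitting}). Let $\varsigma^2=\varsigma_0/2$ and $\tilde\Sigma=(\Sigma\Sigma^\top-\varsigma^2I_d)^{1/2}$. This matrix is the upper left block of $F\left(\begin{smallmatrix}0&\Sigma\\\Sigma^\top&0\end{smallmatrix}\right)$, where $F(u)=\sqrt{(u^2-\varsigma^2)\vee\varsigma^2}$ is $\sqrt2$-Lipschitz. For symmetric matrices $A,A'$ with orthonormal eigenpairs $(\lambda_i,e_i)$ and $(\lambda_j',e_j')$,
\[
\|F(A)-F(A')\|_F^2=\sum_{i,j}(F(\lambda_i)-F(\lambda'_j))^2(e_i|e_j')^2\le2\|A-A'\|_F^2 .
\]
So $\tilde\Sigma$ is Lipschitz. For independent Brownian motions $\tilde W$ and $\beta$, the equation
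\[
dX^\beta=B(X^\beta)dt+\tilde\Sigma(X^\beta)d\tilde W+\varsigma\,d\beta
\]
has generator $\cL$, hence semigroup $P_t$. We vary $\beta$ while keeping $X_0$ and $\tilde W$ fixed.

\textsc{Step 2} (\emph{Conditional density}). Let $\pi$ be the law of $X_s^\beta$ given $(X_0,\tilde W)$, and let $\beta^0,\dots,\beta^n$ be independent copies of $\beta$. After a fixed linear change of coordinates in $\R^{dn}$, the process $(X^{\beta^i}-X^{\beta^0})_{1\le i\le n}$ satisfies the assumptions of Lemma \ref{le small}. Thus
\[
\E\int\pi(\cB(z,r))^{n+1}dz\le Cr^d\,\P\big(\max_i|X_s^{\beta^i}-X_s^{\beta^0}|\le2r\big)\le C_nr^{d(n+1)}s^{-dn/2}.
\]
Let $r\to0$. By Fatou's lemma and weak compactness in $L^{n+1}$, the measure $\pi$ has a density almost surely, and
\begin{equation}\label{dens}
\E\int\pi(z)^{n+1}dz\le C_ns^{-dn/2}.
\end{equation}
Taking $X_0=x$, we obtain \eqref{ball} from H\"older's inequality.

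\textsc{Step 3} (\emph{The kernel}). Take $X_0\sim\hm$, $s=k^2$ and $(Y,Y')=(X_s^{\beta^0},X_s^{\beta^1})$. Both variables have law $\hm$, and $Y'$ has conditional density $\kappa_k(x,z)=\E[\pi(z)|Y=x]$. Since $\E\,\kappa_k(Y,Y')^n=\E\int\kappa_k(Y,z)^{n+1}dz$, the second bound follows from \eqref{dens} and Jensen's inequality.

For the other two we use the rotation argument of Maurey and Pisier \cite{Pi}. Let $Y^\theta$ be the value of $X_s^\beta$ for $\beta=\beta^0\cos\theta+\beta^1\sin\theta$. Then $Y^\theta\sim\hm$, and the Burkholder and Gronwall inequalities give $\|Y^\theta-Y^{\theta'}\|_n\le C_nk|\theta-\theta'|$. This contains the first bound. By Taylor's formula and H\"older's inequality,
\[
\|f(Y^\theta)-f(Y^{\theta'})\|_p\le C_pk\|\nabla f\|_{L^2(\hm)}|\theta-\theta'|+C_f|\theta-\theta'|^2 .
\]
Sum this over a partition of $[0,\pi/2]$ and let its mesh tend to $0$.
\end{proof}

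The next lemma uses only the size of the drift. It is proved in the appendix.

\begin{Lemma}\label{le occ}
For all $x,z\in\R^d$ and $h>0$, one has $\displaystyle\int_0^1P_s(x,\cB(z,h))\,ds\le\frac{Ch}{h+|z|}$.
\end{Lemma}

We deduce a rate for one localised test function. Put $\Delta(g)=\sup_{T\le t\le2T}|\hn_t(g)-\hm(g)|$.

\begin{Proposition}\label{pr var}
Assume $\varsigma_0\ge1/T$. Let $g$ be a Borel function with $0\le g\le\1_{\cB(z,h)}$, where $h$, $1/h$ and $|z|$ are at most $CT^3$. Then
\[
\E\,\Delta(g)^2\lap\frac{\hm(g)\,\tau(z,h)}T,\qquad\text{with }\ \tau(z,h)=\frac h{h+|z|}.
\]
\emph{(E)} If $d\ge2$, one may take $\tau(z,h)=\min\{\frac h{h+|z|},h^2\}$.
\end{Proposition}

\begin{proof}
In both cases $\sup_x\int_0^1P_sg(x)ds\lap\tau:=\tau(z,h)$. This is Lemma \ref{le occ}, supplemented in case (E) by \eqref{ball}, which bounds the integral by $C_nh^{2n/(n+1)}$.

Let $\bar g=g-\hm(g)$ and $H=C'\log T$ with $C'$ large. We use the preceding bound and the Markov property for $r\le H$, and \eqref{mix} for $r>H$. This gives, for all $t>0$,
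\[
\E\Big(\int_0^t\bar g(X_s)ds\Big)^2=2\int_0^t(t-r)\,\hm(gP_r\bar g)\,dr\lap t\,\hm(g)\,\tau .
\]
Divide $[0,2T]$ into $N=\lceil2T/\tau\rceil$ equal intervals $J_i$. By stationarity and the Rademacher--Menshov inequality, taking the maximum over grid points inside the expectation costs a factor $C\log^2N\lap1$. Between grid points we use
\[
\E\max_i\Big(\int_{J_i}|\bar g(X_s)|ds\Big)^2\le\tau\,\E\int_0^{2T}\bar g(X_s)^2ds\le2T\tau\,\hm(g).
\]
Dividing by $T^2$ finishes the proof.
\end{proof}

\section{$L^2$ convergence}\label{se L2}

We need two known transport inequalities. For bounded $g$, define the seminorm
\[
\|g\|_*=\sup\Big\{\int g\,(f-\hm(f))\,d\hm:\ f\in C_b^2,\ \hm(|\nabla f|^2)\le1\Big\}.
\]
Suppose that $\hm$ is absolutely continuous, as it is under ellipticity, and that $(1+g)\hm$ is a probability measure. Then, by \cite{Pe} or \cite{Le},
\begin{equation}\label{peyre}
\cW_2((1+g)\hm,\hm)\le2\|g\|_* .
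\end{equation}
Truncation and mollification allow the restriction to test functions in $C_b^2$.

Next, let $\mathcal D_k$ be the partition of $\R^d$ into dyadic cubes of side $k$. Let $r\le h$ be powers of $2$, and let $\nu$ and $\mu\ne0$ be finite measures on a cube $Q_0\in\mathcal D_h$. Then
\begin{equation}\label{dyadic}
\cW_2^2\Big(\nu,\frac{\nu(Q_0)}{\mu(Q_0)}\mu\Big)\le Cr^2\nu(Q_0)+C\sum_{r\le k<h}k^2\sum_{Q\in\mathcal D_k}|\nu(Q)-\mu(Q)|,
\end{equation}
where $k$ runs over powers of $2$. This is \cite[Proposition 1]{WB}, since renormalising $\mu$ at most doubles each inner sum.

\begin{Proposition}\label{pr L2}
Assume $(HL)$, $(HC)$ and $(HM_a)$. Then
\[
\E\sup_{T\le t\le2T}\cW_2^2(\hn_t,\hm)\lap T^{-\gamma_0}.
\]
If $\Sigma$ is uniformly elliptic, $\gamma_0$ can be replaced by $\gamma_1$.
\end{Proposition}

\begin{proof}
We may take $T$ large. Throughout, $\sup_t$ is the supremum over $t\in[T,2T]$.

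\medskip\noindent\textsc{Step 0} (\emph{Reduction}). We may assume that $\Sigma\Sigma^\top\ge T^{-1}I_d$ and that
\begin{equation}\label{tail}
\int_{\{w\ge R\}}w^2d\hm\le CR^{-a}\qquad\text{for }1\le R\le T^{1/q}.
\end{equation}
In the elliptic case this follows from \eqref{wq}.

In general we add a small noise, as in \cite{CP}. Let $X'$ solve \eqref{sde} with the extra term $T^{-1/2}d\beta$, where $\beta$ is an independent $d$-dimensional Brownian motion. The pair $(X,X')$ solves a confluent equation, so we can take it stationary. It\^o's formula gives $\alpha\E|X_0-X_0'|^2\le d/T$, and then $\E\sup_{[0,1]}|X-X'|^2\le C/T$. Denoting by primes the objects attached to $X'$, we get
\[
\cW_2^2(\hm,\hm')+\E\sup_t\cW_2^2(\hn_t,\hn_t')+\|S_0-S_0'\|_2^2\le C/T .
\]
Conditioning on $X_0'$ shows that $w'\le w_1+w_2$, with $\|w_1\|_{L^q(\hm')}\le C$ and $\|w_2\|^2_{L^2(\hm')}\le C/T$. Since
\[
w'^2\1_{\{w'\ge R\}}\le4w_1^2\1_{\{w_1\ge R/2\}}+4w_2^2,
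\]
the process $X'$ satisfies \eqref{tail}. To prove the bound with $\gamma_0$ we replace $X$ by $X'$ and use no statement marked (E).

\medskip\noindent\textsc{Step 1} (\emph{Decomposition}). Let $R$ run over the powers of $2$ in $[1,T^{1/q}]$. For each $R$, Step 4 will specify powers of $2$, denoted $r$ and $h$, with $cT^{-2}\le r\le h\le R$.

Consider the sets $Q\cap\{R\le w<2R\}$ for $Q\in\mathcal D_h$. They lie in $\cB(0,2R)$, so at most $CT^{3d}$ of them are nonempty. We call \emph{cells} those of $\hm$-measure at least $T^{-3d-2}$. Let $\mathcal F_R$ be the family of cells and $A_R$ their union, and let $A_\infty$ be the complement of $\bigcup_RA_R$. By \eqref{tail},
\[
\hm(A_R)\le CR^{-q},\qquad\int_{A_\infty}w^2d\hm\le CT^{-a/q}.
\]
Define
\[
g_R=\sum_{F\in\mathcal F_R}\Big(\frac{\hn_t(F)}{\hm(F)}-1\Big)\1_F,\qquad
\tilde\nu_t=\sum_R(1+g_R)\,\hm|_{A_R}+\hn_t(A_\infty)\,\hm .
\]
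Then $|g_R|\le T^{3d+2}$, and $\tilde\nu_t$ is a probability measure. Put
\[
I_1(R)=\E\sup_t\cW_2^2\big(\hn_t|_{A_R},(1+g_R)\hm|_{A_R}\big),\qquad I_2(R)=\E\sup_t\|g_R\|_*^2 .
\]
The product coupling moves $\hn_t|_{A_\infty}$ to $\hn_t(A_\infty)\hm$ at a cost of at most $C\int_{A_\infty}w^2d\hn_t$, and $\hn_t\le2\hn_{2T}$. Next, \eqref{peyre} gives
\[
\cW_2(\tilde\nu_t,\hm)\le2\sum_R\|g_R\|_*+2\|\1_{A_\infty}\|_*,
\]
and Lemma \ref{le poinc} gives $\|g\|_*^2\le C\hm(g^2w^2)$ for every bounded $g$. As there are $O(\log T)$ values of $R$, we conclude that
\begin{equation}\label{dec}
\E\sup_t\cW_2^2(\hn_t,\hm)\lap T^{-a/q}+\max_R\big(I_1(R)+I_2(R)\big).
\end{equation}

\medskip\noindent\textsc{Step 2} (\emph{Bounds without ellipticity}). Let $r\le k\le h$. Apply Proposition \ref{pr var} to each $Q\in\mathcal D_k$ that meets $\cB(0,2R)$, and denote its centre by $z_Q$. Omitting $\hm$-null sets, which almost surely are not charged by any $\hn_t$, we obtain
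\begin{equation}\label{theta}
\Theta(k):=\sum_Q\frac{\E\,\Delta(\1_{Q\cap A_R})^2}{\hm(Q\cap A_R)}\lap\frac1T\sum_Q\frac k{k+|z_Q|}\lap\frac{(R/k)^{d-1}}T .
\end{equation}
By \eqref{dyadic} on each cell and the Cauchy--Schwarz inequality,
\[
I_1(R)\le Cr^2R^{-q}+C\sum_{r\le k<h}k^2\sqrt{R^{-q}\Theta(k)} .
\]
Since $w\le2R$ on $A_R$, we also have $I_2(R)\le CR^2\Theta(h)$. In terms of $N=TR^{-q}\ge1$, these bounds read
\begin{equation}\label{I12}
I_1(R)\lap R^{-a}\Big[\frac{r^2}{R^2}+\frac1{\sqrt N}\sum_{r\le k<h}\Big(\frac kR\Big)^{\frac{5-d}2}\Big],\qquad
I_2(R)\lap\frac{R^{-a}}N\Big(\frac Rh\Big)^{d-1}.
\end{equation}

\medskip\noindent\textsc{Step 3} (\emph{The term $I_2$ in the elliptic case}). Let $\varsigma_0$ be fixed, $d\ge2$ and $h\le1$. We claim that
\begin{equation}\label{I2E}
I_2(R)\lap\frac{R^{d+1}+R^dh^{4-d}}T .
\end{equation}
Write $g=g_R$ and $A=A_R$, and let $k_j=2^jh$ for $0\le j\le J$, where $k_J=1$. On an auxiliary space, take a Markov chain with $Y_0\sim\hm$ and $Y_j\sim K_{k_j}(Y_{j-1},\cdot)$. In this step, $\mathbf E$ and $\|\cdot\|_p$ refer to the auxiliary space, with the path $X$ frozen. Set
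\[
G_j=\mathbf E\big[g(Y_0)\,\big|\,Y_j,\1_A(Y_0)\big].
\]
This variable vanishes when $Y_0\notin A$. Let $f\in C_b^2$ satisfy $\hm(f)=0$ and $\hm(|\nabla f|^2)\le1$. The Markov property gives
\[
\hm(gf)=\sum_{j<J}\mathbf E\big[G_j(f(Y_j)-f(Y_{j+1}))\big]+\mathbf E\big[G_J\1_A(Y_0)f(Y_J)\big].
\]
For $p\in(1,2)$, Lemma \ref{le kernel} gives $\|f(Y_j)-f(Y_{j+1})\|_p\le C_pk_j$. Together with Lemma \ref{le poinc}, this implies
\[
\|\1_A(Y_0)f(Y_J)\|_p\le\|\1_Af\|_{L^2(\hm)}+C_p\le C_pR .
\]
Let $p'$ be the conjugate exponent of $p$. As $|G_j|\le T^{3d+2}$, interpolation gives
\[
\|G_j\|_{p'}\le T^{(3d+3)(1-2/p')}\big(\|G_j\|_2+T^{-1}\big).
\]
Since $p'$ can be taken arbitrarily close to $2$, H\"older's inequality yields
\begin{equation}\label{tele}
\|g\|_*^2\lap\sum_{j<J}k_j^2\|G_j\|_2^2+R^2\|G_J\|_2^2+R^2T^{-2}.
\end{equation}
To prove \eqref{I2E}, it is now enough to show that, with $k=k_j$,
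\begin{equation}\label{Gj}
\E\sup_t\|G_j\|_2^2\lap\frac1T\min\big\{(R/k)^{d-1},\ R^dk^{2-d}\big\}.
\end{equation}
Indeed, one then uses the first bound for $j=J$ and the second for $j<J$.

For $j=0$, the left side of \eqref{Gj} is at most $\Theta(h)$, and we argue as in \eqref{theta} using case (E) of Proposition \ref{pr var}. For $j\ge1$, let $p_j(y,z)$ be the density of $Y_j$ given $Y_0=y$. It is a mixture of the densities $\kappa_k(x,\cdot)$. Jensen's inequality and Lemma \ref{le kernel} give
\[
\|p_j(Y_0,Y_j)\|_n\le C_nk^{-d},\qquad\|Y_j-Y_0\|_n\le C_nk .
\]
Fix a small $\eta>0$, let $\lambda=T^\eta$, and put
\[
\bar p(y,z)=p_j(y,z)\,\1_{\{p_j(y,z)\le\lambda k^{-d},\ |y-z|\le\lambda k\}},\qquad\rho(z)=\int_Ap_j(y,z)\,\hm(dy).
\]
Markov's inequality gives $\iint(p_j-\bar p)\,\hm(dy)dz\le C_n\lambda^{-n}$. Therefore, with $0/0=0$,
\[
\|G_j\|_2^2=\int\frac{\hm(g\,p_j(\cdot,z))^2}{\rho(z)}dz\le2\int\frac{\hm(g\,\bar p(\cdot,z))^2}{\rho(z)}dz+C_nT^{6d+4}\lambda^{-n}.
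\]
For large $n$ the last term is $O(T^{-2})$, which is negligible in \eqref{Gj}.

Let $\phi_z$ be the function which vanishes off $A$ and, on each cell, equals the $\hm$-average of $\bar p(\cdot,z)$ over that cell. It is deterministic, and $\hm(g\,\bar p(\cdot,z))=\hn_t(\phi_z)-\hm(\phi_z)$. Furthermore,
\[
0\le\phi_z\le\lambda k^{-d}\1_{\cB(z,C\lambda k)},\qquad\hm(\phi_z)\le\rho(z),\qquad\phi_z=0\ \text{ if }|z|>3\lambda R .
\]
Proposition \ref{pr var} now gives
\[
\int\frac{\E\,\Delta(\phi_z)^2}{\rho(z)}dz\lap\frac{\lambda k^{-d}}T\int_{|z|\le3\lambda R}\tau(z,C\lambda k)\,dz\le\frac{C\lambda^{d+3}}T\min\big\{(R/k)^{d-1},R^dk^{2-d}\big\}.
\]
As $\eta$ is arbitrary, this proves \eqref{Gj}.

\medskip\noindent\textsc{Step 4} (\emph{Conclusion}). Up to rounding down to powers of $2$, choose
\[
h=RN^{-\frac1{d+3}},\ \ r=\frac hT\quad\text{if }d\le4;\qquad\qquad h=R,\ \ r=RN^{-\frac1{d-1}}\quad\text{if }d\ge5 .
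\]
In both cases \eqref{I12} gives
\begin{equation}\label{outer}
I_1(R)+I_2(R)\lap R^{-a}(TR^{-q})^{-4/D}.
\end{equation}
The right side is monotone in $R$. It equals $T^{-4/D}$ at $R=1$ and $T^{-a/q}$ at $R=T^{1/q}$. With \eqref{dec}, this proves the bound with $\gamma_0$.

Now let $\Sigma$ be uniformly elliptic. Since $\gamma_1=\gamma_0$ for $d=1$, we assume $d\ge2$. Set
\[
R_*=T^{\frac1{q+D}},\qquad E_*=R_*^{-a-4}=T^{-\frac{a+4}{a+2+D}}.
\]
The right side of \eqref{outer} equals $E_*$ at $R=R_*$. It is therefore at most $E_*+T^{-a/q}$ for all $R\ge R_*$.

For $R<R_*$ we choose instead $r=h\le1$. Then \eqref{I12} and \eqref{I2E} give
\[
I_1(R)+I_2(R)\lap R^{-q}h^2+\frac{R^dh^{4-d}}T+\frac{R^{d+1}}T .
\]
The last term is at most $E_*$, because $D\ge d+3$. If $d\le4$, take $h$ of order $1/T$; the last term then dominates. If $d\ge5$, take $h$ of order $(R^{d+q}/T)^{1/(d-2)}$, which is at most $1/R$. The first two terms are then of order $R^{-q}(R^{d+q}/T)^{2/(d-2)}$. This expression is monotone in $R$, and equals $T^{-2/(d-2)}$ at $R=1$ and $E_*$ at $R=R_*$. With \eqref{dec}, this proves the bound with $\gamma_1$.
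\end{proof}

\section{The a.s. convergence rate}\label{se as}

Proposition \ref{pr L2} is a maximal inequality, so it gives the almost sure rate with the same exponent. The initial distribution plays no role.

\begin{Proposition}\label{pr as}
Assume $(HL)$, $(HC)$ and $(HM_a)$. Let $\gamma=\gamma_0$, or $\gamma=\gamma_1$ if $\Sigma$ is uniformly elliptic. The empirical measure $\nu_t$ of any solution of \eqref{sde} satisfies, almost surely, $\cW_2^2(\nu_t,\hm)=o(t^{-\gamma+\eta})$ for every $\eta>0$.
\end{Proposition}

\begin{proof}
By Proposition \ref{pr L2}, the series
\[
\sum_{n\ge1}2^{n(\gamma-\eta)}\sup_{2^n\le t\le2^{n+1}}\cW_2^2(\hn_t,\hm)
\]
has finite expectation, so its terms tend to $0$ almost surely. This settles the stationary case. If $X'$ is another solution driven by the same $W$, then $\E[\int_0^\infty|X_s-X'_s|^2ds\,|\,X_0,X_0']\le|X_0-X_0'|^2/\alpha$. Hence $\cW_2^2(\nu_t,\hn_t)\le\frac1t\int_0^t|X_s-X_s'|^2ds=O(1/t)$ almost surely.
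\end{proof}

\section{Lower bounds}\label{se low}

Write $x=(z,y)\in\R\times\R^{d-1}$. Fix a small $\eta>0$ and put $p=q+\eta$. In exponents, $O(\eta)$ denotes a quantity bounded by $C_{a,d}\,\eta$. Given $\gamma$, Theorem \ref{th low} follows from the estimates below by taking $\eta$ small enough.

\subsection{Proof of Theorem \ref{th low} i)}

\noindent\textsc{Step 1} (\emph{The equation}). Choose $\sigma>0$ with $\frac2{p-1}<\sigma^2<\frac2{q-1}$. Let $Jx=(-y_1,z,0,\dots,0)$, with $J=0$ if $d=1$. For small $\epsilon>0$ and $\kappa\in[0,1]$, consider
\begin{equation}\label{ex1}
dX=(-X+\epsilon JX)\,dt+Z^+\operatorname{diag}(\sigma,\epsilon,\dots,\epsilon)\,dW+\kappa\,d\beta ,
\end{equation}
where $Z$ is the first coordinate of $X$ and $W,\beta$ are independent. Let $P^\kappa_t$ be its semigroup. Our example is $\kappa=1$; then $X/R$ solves \eqref{ex1} with $\kappa=1/R$. Assumption $(HL)$ is clear, and $(HC)$ holds for small $\epsilon$ because $\sigma^2<2$.

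Let $U=|z|^q+|y|^q$ and $V=(z^+)^p-(z^-)^p-|y|^p$. For $\epsilon=\kappa=0$, the choice of $\sigma$ gives $\cL U\le-c|x|^q$ and $\cL V\ge c|x|^p$. By homogeneity, for small $\epsilon$ and $\kappa=1$,
\[
\cL U\le C-cU,\qquad\cL V\ge c(V-C).
\]
The first inequality implies $(HM_a)$. The second gives $P_tV\ge e^{ct}$ on $\{V>C+1\}$, a set of positive $\hm$-measure by ellipticity. Since $\hm(V^+)=\hm(P_tV^+)$, it follows that $\hm(V^+)=\infty$. Put $K=\{1\le z\le2,\ |y|\le z\}$. As $V^+\le z^p\1_{\{|y|\le z\}}$, there is a sequence $R\to\infty$ along which
\begin{equation}\label{mass}
\hm(RK)\ge R^{-q-2\eta}.
\end{equation}

\noindent\textsc{Step 2} (\emph{The exponent $\frac a{a+2}$}). For $t=R^{q-\eta}$, stationarity gives $\P(\sup_{s\le t}|X_s|\ge R/2)\le CtR^{-q}\to0$. Outside this event,
\[
\cW_2^2(\hn_t,\hm)\ge\tfrac14R^2\hm(RK)\ge\tfrac14R^{-a-2\eta}.
\]

\noindent\textsc{Step 3} (\emph{The exponent $\frac{a+4}{a+2d}$, for $d\ge2$}). We use a quantization argument, as in \cite{Du,WZ}, in the half-space $\{z<0\}$ where the multiplicative noise vanishes.

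For $\kappa=0$, the solution started at $x_0=(0,1,0,\dots,0)$ is $e^{-t}(-\sin\epsilon t,\cos\epsilon t,0,\dots,0)$ for $t\le1$. Take open balls $O'\subsetneq O''$ centred at its position at time $1$, with closures in $\{z<0\}$. By continuity in $(x,\kappa)$, there is a ball $O$ near $x_0$, with closure in $\{z>0\}$, such that $P_1^\kappa(x,O')\ge\frac12$ for $x\in O$ and small $\kappa$.

In $\{z>0\}$ the generator is smooth and locally uniformly elliptic, uniformly in $\kappa$. Dirichlet heat kernels at time $1$ are bounded below on interior compact sets \cite{Ar}. Thus $P_1^\kappa(x,\cdot)\ge c\,\mathrm{Unif}(O)$ for $x\in K$, with $c$ independent of $\kappa$. By invariance, the law $\bar\mu$ of $X_0/R$ satisfies
\[
\bar\mu\ge c\,\hm(RK)\,\lambda,\qquad\text{where }\lambda=\mathrm{Unif}(O)P_1^{1/R}\ \text{ and }\ \lambda(O')\ge\tfrac12 .
\]

Let $k=d-\eta$. For Lipschitz coefficients one has $\E|X_1^x-X_1^{x'}|^{-k}\le C|x-x'|^{-k}$ \cite[Section 4.5]{Ku}, here uniformly in $\kappa$. Write $\lambda=\E\lambda_\omega$, where $\lambda_\omega$ is the conditional law given the noises. Then $\E\,\lambda_\omega^{\otimes2}(|x-x'|\le2r)\le Cr^k$. By the Cauchy--Schwarz inequality, any union of $n$ balls of radius $r$ has $\lambda$-measure at most $C\sqrt{nr^k}$. Taking $r=cn^{-1/k}$, we find that for every set $\Gamma$ of at most $n$ points, $n\ge1$,
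\begin{equation}\label{quant}
\lambda(\phi^2)\ge cn^{-2/k},\qquad\text{where }\phi=\operatorname{dist}(\cdot,\Gamma\cup(O'')^c).
\end{equation}

Let $\bar X=X/R$, with empirical measure $\bar\nu_t$. For $\theta\le1\le t$, take
\[
\Gamma=\{\bar X_{j\theta}:0\le j\le\lceil t/\theta\rceil\}\cap O'' .
\]
For the solution of \eqref{ex1} started at $x\in O''$ and $u\le1$, we have $\E|X^x_u-x|^2\le Cu$ and $Z_u^+\le|X^x_u-x|$. Inserting this in \eqref{ex1} gives $\E|X^x_u-x|^2\le C(u^2+\kappa^2u)$. Comparing $\bar X_s$ with its value at the next grid time, we obtain
\begin{equation}\label{grid}
\E\,\#\Gamma\le C\bar\mu(O'')\,t/\theta,\qquad\E\,\bar\nu_t(\phi^2)\le C\bar\mu(O'')(\theta^2+\kappa^2\theta).
\end{equation}
Here $\bar\mu(O'')\le CR^{-q}$ and $\kappa=1/R$. Choose
\[
\theta=R^{-2},\qquad n=R^{k(2-2\eta)},\qquad t=nR^{a-\eta}=R^{a+2d+O(\eta)}.
\]
With probability tending to $1$, we have $\#\Gamma\le n$ and $\bar\nu_t(\phi^2)\le R^{-q-4+\eta}$. On this event, \eqref{mass} and \eqref{quant} give $\bar\mu(\phi^2)\ge cR^{-q-4+2\eta}$. Since $\phi$ is $1$-Lipschitz, for large $R$,
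\[
\cW_2^2(\hn_t,\hm)\ge R^2\big(\bar\mu(\phi^2)^{1/2}-\bar\nu_t(\phi^2)^{1/2}\big)^2\ge R^{-a-4}.
\]

\noindent\textsc{Step 4} (\emph{The exponents $\frac2{d-2}$ and $\frac2{d-1}$}). We repeat Step 3 without rescaling, with $n=t^{1+\eta}/\theta$.

For $\kappa=1$, ellipticity gives $\hm\ge c\,\mathrm{Unif}(O')$, so \eqref{quant} holds for $\hm$. If $\gamma>\frac2{d-2}$, take $\theta=t^{-\gamma}$. For small $\eta$ we have $t^\gamma n^{-2/k}\to\infty$, while $t^\gamma\E\,\hn_t(\phi^2)$ is bounded by \eqref{grid}. Hence $t^\gamma\cW_2^2(\hn_t,\hm)\to\infty$ in probability.

For the degenerate example, take $\kappa=0$ and add the constant $(1,0,\dots,0)$ to the drift. The three assumptions still hold. Moreover $\hm(z>0)>0$. Otherwise the stationary solution would receive no noise and would sit at the zero of the drift, whose first coordinate is $1/(1+\epsilon^2)>0$. Take for $K$ a compact subset of $\{z>0\}$ of positive measure. Take $x_0=(0,y_1,0,\dots,0)$ with $y_1$ so large that the solution from $x_0$ stays in $\{z<0\}$ during $(0,1]$. As in Step 3, $\hm\ge c\lambda$, and \eqref{quant} and \eqref{grid} hold with $\kappa=0$. If $\gamma>\frac2{d-1}$, the choice $\theta=t^{-\gamma/2}$ gives the same conclusion as above. \qed

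\subsection{Proof of Theorem \ref{th low} ii)}

We deform a Student distribution so that, far from the origin, it contains many thin tubes with almost empty walls.

\medskip\noindent\textsc{Step 1} (\emph{The equation}). Let $\epsilon>0$ be small compared with $\eta$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $u\in\R^{d-1}$ define
\[
v_0(u)=\psi\big(|u|-\tfrac14\big)\frac u{|u|},\qquad\psi(r)=\frac a2\,r\,\chi(\epsilon\log|r|).
\]
This smooth field is supported in a thin layer around the sphere $|u|=\frac14$. Its Jacobian $\nabla v_0$ is symmetric, with radial eigenvalue $\psi'$ and tangential eigenvalue $\psi/|u|$. Since $\psi'=\frac a2\chi+O(\epsilon)$ and $|\psi''(r)|\le C\epsilon/|r|$, we have
\begin{equation}\label{v}
-C\epsilon\le\nabla v_0\le\frac a2+C\epsilon,\qquad|v_0|\,|\nabla^2v_0|\le C\epsilon .
\end{equation}
Here and in Step 2, $C$ and $O(\epsilon)$ involve constants independent of $\epsilon$ and $R$, while $o(1)$ refers to $R\to\infty$ with $\epsilon$ fixed.

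Let $s=\frac a{a+4}$. Choose a smooth function $\Lambda:\R\to[0,1]$ with compact support in $[s+\eta,\infty)$, such that $-\epsilon\le\Lambda'\le1$ and $\Lambda=1-s-3\eta$ near $1$. For large $R$, set
\[
\delta=R^{-s},\qquad\mathcal J=\Big\{j\in\mathbb Z^{d-1}:|j|\le\frac1{\delta\log R}\Big\},\qquad\ell(z)=\Lambda\Big(\frac{\log z}{\log R}\Big)\log R .
\]
Let $\Phi$ be the flow of $v=\sum_{j\in\mathcal J}v_0(\cdot-j)$. On $\{z>0\}$ use the coordinates $(z,u)$ with $u=y/(\delta z)$, and define
\[
\Psi_R(z,u)=(z,\Phi_{\ell(z)}(u)).
\]
This extends to a smooth diffeomorphism of $\R^d$, equal to the identity outside a set of the form
\[
\Omega_R=\{R^{s+\eta}\le z\le R^{C_\epsilon},\ |y|\le2z/\log R\}.
\]
Take a sequence of large $R\to\infty$ for which the $\Omega_R$ are disjoint. Let $\Psi=\Psi_R$ on each $\Omega_R$, and $\Psi(x)=x$ elsewhere.

Let $\rho$ be the density of the image under $\Psi$ of the law with density $\rho_0\propto(1+|x|^2)^{-(p+d)/2}$. Let $V$ be the image of the radial field, that is, $V(\Psi(x))=\nabla\Psi(x)x$. Our generator is
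\[
\cL f=\frac1{2\rho}\dv\big(\rho\,(VV^\top+I_d)\nabla f\big).
\]
Since $\dv(\rho V)/\rho$ equals $\dv(\rho_0x)/\rho_0$ composed with $\Psi^{-1}$, the coefficients are $\Sigma=(V,I_d)$ and
\begin{equation}\label{drift}
2B=(\nabla V)V-pV+\frac{p+d}{1+|\Psi^{-1}(x)|^2}\,V+\nabla\log\rho .
\end{equation}

\medskip\noindent\textsc{Step 2} (\emph{The assumptions}). Outside the sets $\Omega_R$ we have $V=x$ and $2B=(1-p)x$. In $\Omega_R$,
\[
V=\big(z,\ y+\delta z\Lambda'v(u)\big),
\]
where $\Lambda'$ is evaluated at $\log z/\log R$. Thus $\nabla V$ is the sum of $A=\operatorname{diag}(1,\,I_{d-1}+\Lambda'\nabla v)$ and of a lower left block equal to
\[
\delta\Big(\Lambda'+\frac{\Lambda''}{\log R}\Big)v-\Lambda'(\nabla v)\,\delta u .
\]
We have $|\delta u|\le2/\log R$, and along the flow of $V$ we have $\dot z=z$ and $\dot u=\Lambda'v$. Using \eqref{v}, we get
\[
\nabla V=A+o(1),\qquad(V\cdot\nabla)\nabla V=O(\epsilon)+o(1),\qquad1-C\epsilon\le A\le\frac q2+C\epsilon .
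\]

For the last two terms of \eqref{drift}, note that in $\Omega_R$
\[
|\Psi^{-1}(x)|^2=z^2\big(1+|\delta\Phi_{-\ell}(u)|^2\big),\qquad\log\rho=\log\rho_0\circ\Psi^{-1}-\int_0^\ell\dv v(\Phi_{-r}(u))\,dr .
\]
Since $-\nabla v\le C\epsilon$ and $0\le\ell\le\log R$, Gronwall's lemma bounds the first two derivatives in $(\ell,u)$ of $\Phi_{-\ell}(u)$, and of the last integral, by $C_\epsilon R^{C\epsilon}$. For $i=1,2$, the derivatives of order $i$ of $x\mapsto(\ell,u)$ are at most $C_\epsilon(\delta z)^{-i}\le C_\epsilon R^{-i\eta}$. So if $C\epsilon<\eta$, the last two terms of \eqref{drift} have Jacobian $o(1)$.

It follows that $2\nabla B=A^2-pA+O(\epsilon)+o(1)$. For unit vectors $\xi$, therefore,
\[
2(\nabla B\,\xi|\xi)+|\nabla V\xi|^2=((2A^2-pA)\xi|\xi)+O(\epsilon)+o(1)\le-\eta/2
\]
for small $\epsilon$ and large $R$, because $2b^2-pb\le-\eta$ for $b\in[1,q/2]$. Outside the $\Omega_R$, the left side equals $2-p<0$. Integration along segments gives $(HC)$, and $(HL)$ holds since $\nabla B$ and $\nabla V$ are bounded.

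The diffusion does not explode and $\cL$ is symmetric for $\rho\,dx$. It is therefore reversible, with $\hm=\rho\,dx$. Finally, $(HM_a)$ holds because $|\Psi(x)|\le2|x|$ and $p>q$.

\medskip\noindent\textsc{Step 3} (\emph{Test functions}). From now on, constants may depend on $\epsilon$ and $\eta$. Let $c_0=e^{-2/\epsilon}$, so that $\psi(r)=ar/2$ for $|r|\le c_0$. Take smooth $[0,1]$-valued functions $\varphi_0$ and $\varphi_1$, where $\varphi_0\not\equiv0$ is supported in $[1,2]$, and $\varphi_1=1$ on $[0,\frac14-c_0]$ and $\varphi_1=0$ on $[\frac14,\infty)$. For $j\in\mathcal J$, put
\[
f_j=\varphi_0(z/R)\,\varphi_1(|u-j|).
\]
These functions are supported in the disjoint tubes $\{R\le z\le2R,\ |u-j|\le\frac14\}$. Each tube is invariant under $\Psi$, so its $\hm$-measure is of order $m:=R^{-p}\delta^{d-1}$.

Call \emph{wall} the part of a tube where $|u-j|\ge\frac14-c_0$. Its preimage under $\Psi$ has width $c_0e^{-a\ell/2}$ in the variable $u$. In the tubes $\ell=(1-s-3\eta)\log R$, and $\frac a2(1-s)=2s$. Hence the wall has measure at most $m\delta^2R^{O(\eta)}$.

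We have $|\nabla f_j|\le C/(\delta R)$ on the wall and $|\nabla f_j|\le C/R$ elsewhere. Also $V=x$ in the tubes, so $|V\cdot\nabla f_j|\le C$. Consequently,
\begin{equation}\label{fj}
\begin{gathered}
\operatorname{Var}_{\hm}(f_j)\ge cm,\qquad-\hm(f_j\cL f_j)\le Cm,\\
\hm(|\nabla f_j|^2)\le mR^{-2+O(\eta)},\qquad|\nabla^2f_j|\le C(\delta R)^{-2}.
\end{gathered}
\end{equation}

\medskip\noindent\textsc{Step 4} (\emph{Conclusion}). Let $t=1/(m\delta^4)=R^{a+2+s(d+3)+\eta}$, and put $\bar f_j=f_j-\hm(f_j)$ and $\xi_j=\hn_t(\bar f_j)$. By the spectral theorem, Jensen's inequality and \eqref{fj}, we have $\hm(\bar f_jP_r\bar f_j)\ge cme^{-Cr}$. Hence $\E\,\xi_j^2\ge cm/t$.

For the fourth moment, let $H=C'\log R$ with $C'$ large, and consider $\E\prod_{i=1}^4\bar f_j(X_{s_i})$ for ordered times. By \eqref{mix}, this expectation factorises across any gap longer than $H$, up to an error $t^{-4}$. Up to that error, it vanishes if the first or last gap exceeds $H$, and it is at most $Cm^2$ if the middle gap does. In all cases it is at most $Cm$. Since $tm\ge1$,
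\[
\E\,\xi_j^4\le Ct^{-4}(t^2H^2m^2+tH^3m+1)\le CH^3(m/t)^2 .
\]
H\"older's inequality then gives
\[
\E|\xi_j|\ge\frac{(\E\,\xi_j^2)^{3/2}}{(\E\,\xi_j^4)^{1/2}}\ge cH^{-3/2}m\delta^2 .
\]

Apply Taylor's formula to $f=\sum_j\operatorname{sign}(\xi_j)f_j$ along an optimal coupling of $\hm$ and $\hn_t$:
\[
\sum_j|\xi_j|\le\|\nabla f\|_{L^2(\hm)}\,\cW_2(\hn_t,\hm)+C(\delta R)^{-2}\,\cW_2^2(\hn_t,\hm).
\]
Put $M=m\,\#\mathcal J=R^{-q+O(\eta)}$ and $\omega^2=\E\,\cW_2^2(\hn_t,\hm)$. Taking expectations and using \eqref{fj},
\[
cH^{-3/2}M\delta^2\le\sqrt M\,R^{-1+O(\eta)}\,\omega+C(\delta R)^{-2}\omega^2 .
\]
Whichever term on the right dominates, we obtain $\omega^2\ge MR^{2+O(\eta)}\delta^4=R^{-a-4s+O(\eta)}$. Since $\frac{a+4s}{a+2+s(d+3)}=\gamma^*$, the proof is complete. \qed

{\small
\begin{thebibliography}{99}
\bibitem{AST} L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 2019.
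\bibitem{Ar} D. G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.
\bibitem{CG} P. Cattiaux and A. Guillin. Semi log-concave Markov diffusions. arXiv:1303.6884.
\bibitem{CP} J.-F. Chassagneux and G. Pag\`es. A note on the $\cW_2$-convergence rate of the empirical measure of an ergodic $\R^d$-valued diffusion. arXiv:2502.07704.
\bibitem{DSS} S. Dereich, M. Scheutzow and R. Schottstedt. Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{Du} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{Jo} B. Jourdain. Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in dimension one. arXiv:1206.5931.
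\bibitem{Ku} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{Le} M. Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI} 457, 2017.
\bibitem{Liu} Y. Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. arXiv:1902.04196.
\bibitem{Mo} P. Monmarch\'e. Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions at high temperature. arXiv:2201.07523.
\bibitem{PP} G. Pag\`es and F. Panloup. Convergence rate of the occupation measure of classes of ergodic processes toward their invariant distribution in mean Wasserstein distance. arXiv:2605.05986.
\bibitem{Pe} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem{Pi} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Lecture Notes in Math.} 1206, Springer, 1986.
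\bibitem{PW} E. Priola and F.-Y. Wang. Gradient estimates for diffusion semigroups with singular coefficients. \emph{J. Funct. Anal.} 236, 2006.
\bibitem{SWWZ} R. L. Schilling, J. Wang, B. Wu and J.-X. Zhu. Convergence rates for the $p$-Wasserstein distance of the empirical measures of an ergodic Markov process. arXiv:2512.22935.
\bibitem{W1} F.-Y. Wang. Wasserstein convergence rate for empirical measures on noncompact manifolds. arXiv:2007.14667.
\bibitem{W2} F.-Y. Wang. Wasserstein convergence rate for empirical measures of Markov processes. arXiv:2309.04674.
\bibitem{WZ} F.-Y. Wang and J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. arXiv:1906.03422.
\bibitem{WB} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. arXiv:1707.00087.
\end{thebibliography}
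}

\appendix
\section{Appendix}

\subsection{A small ball estimate}

\begin{Lemma}\label{le small}
Let $dZ=b\,dt+\theta\,dW+d\beta$ in $\R^n$ with $Z_0=0$, where $W,\beta$ are independent Brownian motions and $b,\theta$ are progressively measurable with $|b|+\|\theta\|_F\le K|Z|$. Then $\P(|Z_s|\le r)\le C_{n,K}(r/\sqrt s)^n$ for all $r>0$ and $s\in(0,1]$.
\end{Lemma}

\begin{proof}
Let $g_v$ be the density of $\mathcal N(0,vI_n)$. It solves the heat equation, and
\[
|z|\,|\nabla g_v(z)|+|z|^2|\nabla^2g_v(z)|\le Cg_{2v}(z).
\]
It\^o's formula for $u\mapsto g_{v+s-u}(Z_u)$ therefore gives
\[
\E\,g_v(Z_s)\le g_{v+s}(0)+C\int_0^s\E\,g_{2(v+s-u)}(Z_u)\,du .
\]
The function $F(s)=\sup_{v\ge r^2}(v+s)^{n/2}\,\E\,g_v(Z_s)$ is bounded on $[0,1]$. Since $2(v+s-u)+u\ge v+s$, it satisfies $F(s)\le1+C\int_0^sF(u)du$. By Gronwall's lemma, $F\le C$ uniformly in $r$. Finally,
\[
\P(|Z_s|\le r)\le Cr^n\,\E\,g_{r^2}(Z_s)\le Cr^ns^{-n/2}.\qedhere
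\]
\end{proof}

\subsection{Proof of Lemma \ref{le occ}}

Put $\cB=\cB(z,h)$, $b=|B(z)|$ and $\sigma=\|\Sigma(z)\|_F$. Since $\frac\alpha2|z|\le b\le L|z|$, it suffices to prove the bound $Ch/b$ when $h\le c_1b$, for a small constant $c_1$.

Let $x\in\cB$ and $s\le1$. The Doob and Gronwall inequalities give the first estimate below, and inserting it in the equation gives the second:
\begin{align}
\big\|\sup_{r\le s}|X^x_r-z|\big\|_2&\le C(h+\sigma\sqrt s+bs),\label{A1}\\
\big\|\sup_{r\le s}|X^x_r-z-rB(z)|\big\|_2&\le C(h+\sigma\sqrt s+bs^{3/2}).\label{A2}
\end{align}
If $X^x$ visits $\cB$ during $[s/2,s]$, then $h$ plus the supremum in \eqref{A2} is at least $bs/2$. This has probability at most
\[
C\Big(\frac h{bs}+\frac\sigma{b\sqrt s}+\sqrt s\Big).
\]
Let $s_0=K(h/b+\sigma^2/b^2)$ with $K\ge1$, and let $t_0\le\frac12$. Summing over $s=2^is_0\le2t_0$, $i\ge1$, shows that a visit during $[s_0,t_0]$ has probability at most $C(K^{-1/2}+\sqrt{t_0})$. Fix the constants $K$ and $t_0$ so that this is at most $\frac12$.

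Set $s_1=s_0\wedge t_0$ and
\[
G=\sup_{x\in\R^d}\int_0^{t_0}P_s(x,\cB)\,ds,\qquad G_1=\sup_{x\in\cB}\int_0^{s_1}P_s(x,\cB)\,ds .
\]
The strong Markov property gives $G\le G_1+G/2$, so $G\le2G_1$.

If $\sigma^2\le bh$, then $G_1\le s_0\le2Kh/b$.

If $\sigma^2>bh$, then $\sigma>h/\sqrt{c_1}$. For small $c_1$, some row of $\Sigma$, say the $i$th, has norm at least $\sigma/(2\sqrt d)$ throughout $\cB$. Apply It\^o's formula to $(h^2+(x^i-z^i)^2)^{1/2}$. This function is convex and $1$-Lipschitz, and its second derivative in $x^i$ is at least $c/h$ on $\cB$. Using \eqref{A1} and $s_1\le2K\sigma^2/b^2$, we get
\[
\frac{c\,\sigma^2}h\,G_1\le C(h+\sigma\sqrt{s_1}+bs_1)\le C\frac{\sigma^2}b .
\]

In both cases $G\le Ch/b$. The Markov property extends the bound from $[0,t_0]$ to $[0,1]$. \qed

\end{document}
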